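# A Short Convergence Proof for Infeasible-Interior-Point Methods over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Rangarajan's complexity theorem for a wide-neighborhood infeasible-interior-point method over a symmetric cone of rank $r$. The assumptions are those of the original analysis: the constraint map is surjective, both problems are strictly feasible, the residual factors stay nonnegative, and the method starts at a sufficiently large multiple of the identity. We obtain $\mathcal O(r^2\ln(1/\epsilon^*))$ iterations for every scaling in the commutative class. The original bound has an additional factor $\sqrt\kappa$, where $\kappa$ bounds a condition number of the scaling. In particular, the exponent for the xs and sx directions drops from $2.5$ to $2$. The proof uses only textbook facts about Jordan algebras.

## 1 Introduction

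The analysis of long-step interior-point methods (IPMs) for the commutative class of search directions began with Monteiro and Zhang [4], who treated semidefinite programs. Schmieta and Alizadeh [8] carried it over to symmetric cones. Both papers require a feasible starting point. Building on Zhang [13] and on Rangarajan and Todd [7], Rangarajan [6] removed this requirement.

The main result of [6], Theorem 3.11, bounds the number of iterations from a sufficiently large starting point by $\mathcal O(\sqrt\kappa\,r^2\ln(1/\epsilon^*))$. Here $\kappa\ge1$ bounds the condition number of an operator attached to the scaled iterates. This gives the exponent $2$ for the Nesterov–Todd (NT) direction and $2.5$ for the xs and sx directions.

The proof in [6] controls the neighborhood indirectly, through the smallest eigenvalue of the Jordan product of the new iterates. This requires a Lyapunov lemma, an eigenvalue comparison and a continuity argument. The error term in the product must then be converted from one norm to another, which introduces $\kappa$. Further spectral estimates are needed to bound $\kappa$ and to handle the infeasibility. Later papers obtain smaller exponents for different algorithms (see, e.g., [3, 11]), and the bounds in [11] still separate NT from xs and sx by a factor $\sqrt r$. The test through the Jordan product also remains in use [10].

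We work instead with the order inequality $s\succeq\tau x^{-1}$ that describes the neighborhood, and we split the dual iterate as
$$s=\tau x^{-1}+d,\qquad d\succeq0 .$$
The first summand bounds the Newton direction relative to the current point. The second is handled by completing a square. None of the auxiliary results listed above is needed, and $\kappa$ never appears. In the setting of [6] we obtain $\mathcal O(r^2\ln(1/\epsilon^*))$ iterations for all commutative scalings (Theorem 3.5). We have not seen this uniform bound in the literature.

Several ingredients are not new. Measuring centrality in the cone order is in the spirit of Nesterov and Todd [5]. Our quantity $t$ is a rescaling of the one in [6], and most of Lemma 3.2 has counterparts in [6, 8]. The two orthogonality relations in Proposition 3.4 are the classical device for infeasible methods [2, 9, 12], also used in [6, 7]. Our contribution is the splitting and its use, through Lemma 2.2, to stay in the neighborhood. All the estimates are proved below.

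Section 2 lists the algebraic facts we use and proves two small lemmas. Section 3 describes and analyses the algorithm, and Section 4 concludes.

## 2 Euclidean Jordan Algebras

Let $(\mathcal J,\bullet)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. Every symmetric cone arises in this way. We write $u\succeq v$ for $u-v\in\mathcal K$, and $u\succ0$ for $u\in\operatorname{int}\mathcal K$. Put
$$\langle u,v\rangle=\operatorname{Trace}(u\bullet v),\qquad L(u)v=u\bullet v,\qquad Q_u=2L(u)^2-L(u^2).$$
The norm $\|u\|_F$ is the one induced by this inner product. It dominates $\|u\|_2$, the largest absolute value of an eigenvalue of $u$.

**Example** For real symmetric matrices, $U\bullet V=(UV+VU)/2$ and $Q_UV=UVU$, and $\succeq$ is the semidefinite order.

We use the following facts from Faraut and Korányi [1, Chapters II and III, and Lemma X.2.2].

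**(F1)** Every $u$ has a spectral decomposition $u=\sum_{i=1}^r\lambda_ie_i$ in a Jordan frame, that is, a system of orthogonal idempotents of trace one with sum $e$. Powers of $u$ are defined through its eigenvalues $\lambda_i$.

**(F2)** The operators $L(u)$ and $Q_u$ are self-adjoint, and $\mathcal K$ is self-dual. We have $u\succeq0$ iff all eigenvalues of $u$ are nonnegative, iff $L(u)$ is positive semidefinite. The strict versions also hold.

**(F3)** $Q_u\mathcal K\subseteq\mathcal K$ for every $u\in\mathcal J$. For $p,u\succ0$ we have $Q_pu\succ0$ and
$$Q_pe=p^2,\quad Q_p^{-1}=Q_{p^{-1}},\quad Q_{p^{1/2}}^2=Q_p,\quad Q_pL(p^{-1})=L(p),\quad (Q_pu)^{-1}=Q_{p^{-1}}u^{-1}.$$

**(F4)** $L(u)$ and $L(v)$ commute iff $u$ and $v$ have spectral decompositions in a common frame. In that case $u$ and $v$ are said to *operator commute*.

**Lemma 2.1** *Let $x,p\succ0$, $s\in\mathcal J$ and $\tau\in\mathbb R$. Then*
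$$\lambda_{\min}(Q_{x^{1/2}}s)\ge\tau\iff s\succeq\tau x^{-1}\iff Q_{p^{-1}}s\succeq\tau(Q_px)^{-1}.$$

**Proof:** Apply the cone automorphism $Q_{x^{-1/2}}$ to $Q_{x^{1/2}}s\succeq\tau e$, and then apply $Q_{p^{-1}}$. □

The next lemma completes a square.

**Lemma 2.2** *Let $x\succ0$, $d\succeq0$ and $x\bullet d\succeq0$. Then for every $f\in\mathcal J$,*
$$Q_{x^{1/2}}(d-2f\bullet d)\succeq-2\langle x\bullet f,\,d\bullet f\rangle\,e .$$

**Proof:** The definition of $Q$ gives $Q_{e-f}=I-2L(f)+Q_f$. Since $Q_{e-f}d\succeq0$, we get $d-2f\bullet d\succeq-Q_fd$. The element $Q_{x^{1/2}}Q_fd$ lies in $\mathcal K$, so each of its eigenvalues is at most its trace. That trace is
$$\langle x,Q_fd\rangle=2\langle x\bullet f,d\bullet f\rangle-\langle f^2,x\bullet d\rangle\le2\langle x\bullet f,d\bullet f\rangle.\qquad\square$$

## 3 Algorithm and Analysis

### 3.1 Problem background

Let $A$ be a linear map from $\mathcal J$ onto a Euclidean space $Y$, and let $b\in Y$ and $c\in\mathcal J$. We consider
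$$(P)\quad\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad (D)\quad\max\{\langle b,y\rangle_Y: A^*y+s=c,\ s\in\mathcal K\}.$$
As in [6], both problems are assumed strictly feasible. By conic duality they have optimal solutions, and these satisfy $\langle x^*,s^*\rangle=0$.

For a pair $(x,s)$ put $\mu=\langle x,s\rangle/r$. For $\gamma\in(0,1)$, the wide neighborhood is
$$\mathcal N_{-\infty}(\gamma)=\{(x,s)\in\mathcal K\times\mathcal K:\ \lambda_{\min}(Q_{x^{1/2}}s)\ge(1-\gamma)\mu\}.$$
If $(x,s)$ belongs to this set and $\mu>0$, then $x\succ0$. Otherwise an idempotent $e_i$ for a zero eigenvalue of $x$ would give $\langle e_i,Q_{x^{1/2}}s\rangle=\langle Q_{x^{1/2}}e_i,s\rangle=0$. So by Lemma 2.1, when $\mu>0$,
$$(x,s)\in\mathcal N_{-\infty}(\gamma)\iff x\succ0\ \text{ and }\ s\succeq(1-\gamma)\mu\,x^{-1}.\tag{3.1}$$

A *scaling* $p\succ0$ acts on primal elements by $\tilde x=Q_px$ and on dual elements by $\tilde s=Q_{p^{-1}}s$. It preserves the cone order and all inner products between a primal and a dual element. By Lemma 2.1 it also preserves (3.1).

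The *commutative class* $\mathcal C(x,s)$ consists of the scalings for which $\tilde x$ and $\tilde s$ operator commute. It contains the xs scaling ($\tilde x=e$), the sx scaling ($\tilde s=e$) and the NT scaling ($\tilde x=\tilde s$). For $p\in\mathcal C(x,s)$ and $\sigma\in(0,1)$, the search direction solves
$$\begin{aligned}
A\Delta x&=b-Ax,\\
A^*\Delta y+\Delta s&=c-A^*y-s,\\
\tilde s\bullet\Delta\tilde x+\tilde x\bullet\Delta\tilde s&=\sigma\mu e-\tilde x\bullet\tilde s .
\end{aligned}\tag{3.2}$$
We write $x(\alpha)=x+\alpha\Delta x$, $s(\alpha)=s+\alpha\Delta s$ and $\mu(\alpha)=\langle x(\alpha),s(\alpha)\rangle/r$.

### 3.2 Algorithm and analysis of convergence

The following is the method of [6].

**Algorithm IIPM**

1. Fix $0<\sigma<\beta<1$ and $\gamma,\epsilon^*\in(0,1)$. Take $y_0\in Y$ and $x_0,s_0\succ0$ with $(x_0,s_0)\in\mathcal N_{-\infty}(\gamma)$. Put $k=0$ and $\phi_p^0=\phi_d^0=1$.

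2. Pick any $p\in\mathcal C(x_k,s_k)$ and solve (3.2) at $(x_k,s_k,y_k)$.

3. Let $\bar\alpha_k$ be the largest number in $(0,1]$ such that every $\alpha\in[0,\bar\alpha_k]$ satisfies
$$(x(\alpha),s(\alpha))\in\mathcal N_{-\infty}(\gamma),\qquad (1-\alpha)\max(\phi_p^k,\phi_d^k)\,\mu_0\le\mu(\alpha)\le(1-(1-\beta)\alpha)\mu_k .$$

4. For step lengths $\alpha_p,\alpha_d>0$, put
$$x_{k+1}=x_k+\alpha_p\Delta x,\qquad (s_{k+1},y_{k+1})=(s_k,y_k)+\alpha_d(\Delta s,\Delta y),$$
$$\phi_p^{k+1}=(1-\alpha_p)\phi_p^k,\qquad\phi_d^{k+1}=(1-\alpha_d)\phi_d^k.$$
Any step lengths may be used for which $(x_{k+1},s_{k+1})\in\mathcal N_{-\infty}(\gamma)$ and
$$0\le\phi_p^{k+1},\phi_d^{k+1}\le\mu_{k+1}/\mu_0,\qquad\mu_{k+1}\le(1-(1-\beta)\bar\alpha_k)\mu_k .$$

5. Replace $k$ by $k+1$. Stop if $\mu_k<\epsilon^*\mu_0$, and otherwise return to Step 2.

The choice $\alpha_p=\alpha_d=\bar\alpha_k$ is always allowed in Step 4. Nonnegativity of the residual factors $\phi_p^k,\phi_d^k$ is automatic for step lengths at most one. It is not printed in the algorithm of [6], but the proof there uses it in (3.13), and it cannot be omitted (Remark 3.7).

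By induction, the first two equations of (3.2) and Step 4 give
$$\begin{gathered}
Ax_k-b=\phi_p^k(Ax_0-b),\qquad A^*y_k+s_k-c=\phi_d^k(A^*y_0+s_0-c),\\
0\le\phi_p^k,\phi_d^k\le\mu_k/\mu_0\le1 .
\end{gathered}\tag{3.3}$$
As usual, the complexity question reduces to a lower bound on $\bar\alpha_k$.

**Lemma 3.1** *If $\bar\alpha_k\ge\alpha^*>0$ at every iteration, then IIPM stops within $\lceil\ln(1/\epsilon^*)/((1-\beta)\alpha^*)\rceil$ iterations. At that point the complementarity and both residual norms are at most $\epsilon^*$ times their initial values.*

**Proof:** For $k\ge1$, Step 4 gives $\mu_k/\mu_0\le(1-(1-\beta)\alpha^*)^k<\exp(-k(1-\beta)\alpha^*)$. The claim about the residuals follows from (3.3). □

We now fix an iteration, drop the index $k$, and put $\tau=(1-\gamma)\mu>0$. *Until the end of the proof of Lemma 3.3 we work in the scaled variables and omit the tildes.*

By (F4), $x$ and $s$ lie in the span of one Jordan frame. So do
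$$z:=x\bullet s\qquad\text{and}\qquad d:=s-\tau x^{-1}.$$
By (3.1) we have $d\succeq0$, and hence $x\bullet d=z-\tau e\succeq0$. Thus the eigenvalues $z_i$ of $z$ are at least $\tau$, and their sum is $r\mu$.

The operators $L(x)$ and $L(s)$ commute and are positive definite. Therefore
$$[u,v]:=\langle x\bullet u,\,s\bullet v\rangle=\langle u,L(x)L(s)v\rangle$$
is an inner product. Define $f,g,w\in\mathcal J$ and $t\ge0$ by
$$\Delta x=x\bullet f,\qquad\Delta s=s\bullet g,\qquad w=Q_{x^{-1/2}}\Delta x,\qquad\tau t^2=[f,f]+[g,g].$$
Then $[f,g]=\langle\Delta x,\Delta s\rangle$. The last equation of (3.2) reads $L(x)L(s)(f+g)=\sigma\mu e-z$. Solving it in the common frame gives
$$f+g=\sigma\mu z^{-1}-e,\tag{3.4}$$
just as in linear programming.

This also shows that the square system (3.2) is nonsingular. A solution of the homogeneous system has $f+g=0$ and $[f,g]=0$. So $f=g=0$, and $\Delta y=0$ because $A$ is onto.

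**Lemma 3.2** *The direction satisfies*

*(a) $\ 2|\langle\Delta x,\Delta s\rangle|\le\tau t^2\le\dfrac{2r\mu}{1-\gamma}-2\langle\Delta x,\Delta s\rangle$;*

*(b) $\ \|w\|_F\le t\ $ and $\ \langle x\bullet f,d\bullet f\rangle\le\tau t^2$;*

*(c) $\ \Delta x\preceq tx\ $ and $\ \Delta s\preceq ts$.*

**Proof:** The first inequality in (a) is $2|[f,g]|\le[f,f]+[g,g]$. For the second, (3.4) gives
$$\tau t^2+2[f,g]=[f+g,f+g]=\sum_{i=1}^r\frac{(\sigma\mu-z_i)^2}{z_i}\le\frac{r\mu^2}{\tau}+r\mu\le\frac{2r\mu}{1-\gamma}.$$

Since $L(x)=Q_xL(x^{-1})$, we have two expressions for $w$:
$$w=Q_{x^{-1/2}}(x\bullet f)=Q_{x^{1/2}}(x^{-1}\bullet f).\tag{3.5}$$
Their inner product is $\|w\|_F^2=\langle x\bullet f,x^{-1}\bullet f\rangle$. The splitting $s=\tau x^{-1}+d$ therefore gives
$$\tau\|w\|_F^2+\langle x\bullet f,d\bullet f\rangle=[f,f]\le\tau t^2 .$$
Both terms on the left are nonnegative, because $L(x)$ and $L(d)$ commute and are positive semidefinite. This proves (b).

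By (b) we have $w\preceq te$, and applying $Q_{x^{1/2}}$ gives $\Delta x\preceq tx$. The conditions $z_i\ge\tau$ and the definition of $t$ are symmetric in the primal and dual variables, so also $\Delta s\preceq ts$. □

The next lemma is the main step. It bounds the step length in terms of $t$ alone.

**Lemma 3.3** *If $T\ge\max(1,t)$, then*
$$\bar\alpha_k\ge\alpha^*:=\frac{\min(\gamma\sigma,\beta-\sigma)}{5T^2}.$$

**Proof:** Let $0\le\alpha\le\alpha^*$, so that $\alpha\le\alpha T\le1/5$. Taking the trace of the last equation of (3.2) and using Lemma 3.2(a), we obtain
$$|\mu(\alpha)-(1-\alpha+\alpha\sigma)\mu|=\alpha^2|\langle\Delta x,\Delta s\rangle|/r\le\alpha^2T^2\mu.\tag{3.6}$$
Since $\alpha T^2\le\min(\sigma,\beta-\sigma)$, it follows that
$$(1-\alpha)\mu\le\mu(\alpha)\le(1-(1-\beta)\alpha)\mu.$$
In view of (3.3), both bounds on $\mu(\alpha)$ in Step 3 hold. It remains to verify (3.1) for $(x(\alpha),s(\alpha))$.

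Multiplying (3.4) by $s$ gives $\Delta s=\sigma\mu x^{-1}-s-s\bullet f$. Substitute $s=\tau x^{-1}+d$ and put $\tau_\alpha=(1-\alpha)\tau+\alpha\sigma\mu$. As $1-\alpha\ge\frac12$ and $d\succeq0$,
$$\begin{aligned}
s(\alpha)&=\tau_\alpha x^{-1}-\alpha\tau\,x^{-1}\bullet f+(1-\alpha)d-\alpha f\bullet d\\
&\succeq\tau_\alpha x^{-1}-\alpha\tau\,x^{-1}\bullet f+\tfrac12\,(d-2\alpha f\bullet d).
\end{aligned}$$
Now apply $Q_{x^{1/2}}$. We use (3.5) on the second term. On the last term we use Lemma 2.2, with $\alpha f$ in place of $f$, and then Lemma 3.2(b). The result is
$$Q_{x^{1/2}}s(\alpha)\succeq(\tau_\alpha-\alpha^2\tau T^2)\,e-\alpha\tau w,\qquad\text{while}\qquad Q_{x^{-1/2}}x(\alpha)=e+\alpha w.\tag{3.7}$$

Both right-hand sides are functions of the single element $w$, so the rest is a scalar calculation. An eigenvalue $\lambda$ of $w$ satisfies $|\lambda|\le T$, and hence $0<1+\alpha\lambda<2$. In particular, $x(\alpha)\succ0$. Since $\tau\le\mu$ and $|\sigma\mu-\tau|\le\mu$,
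$$\begin{aligned}
(1+\alpha\lambda)(\tau_\alpha-\alpha^2\tau T^2-\alpha\tau\lambda)
&=\tau_\alpha+\alpha^2\big((\sigma\mu-\tau)\lambda-\tau\lambda^2-(1+\alpha\lambda)\tau T^2\big)\\
&\ge\tau_\alpha-4\alpha^2T^2\mu .
\end{aligned}$$
On the other hand, (3.6) and $5\alpha T^2\le\gamma\sigma$ give
$$(1-\gamma)\mu(\alpha)\le\tau_\alpha-\alpha\gamma\sigma\mu+\alpha^2T^2\mu\le\tau_\alpha-4\alpha^2T^2\mu .$$
So (3.7) implies $Q_{x^{1/2}}s(\alpha)\succeq(1-\gamma)\mu(\alpha)\,(e+\alpha w)^{-1}$. By Lemma 2.1 with $p=x^{-1/2}$, this says that $s(\alpha)\succeq(1-\gamma)\mu(\alpha)\,x(\alpha)^{-1}$. □

We return to the unscaled variables and keep the same number $t$. Parts (a) and (c) of Lemma 3.2 remain true, and so does Lemma 3.3, because their conclusions are invariant under scaling.

To bound $t$ we use the starting point of [6]. Let $u_0$ and $v_0$ be the elements of least Frobenius norm in the affine spaces
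$$\mathcal P=\{u:Au=b\},\qquad\mathcal D=c+\operatorname{range}A^*.$$
We assume that, for a constant $\Psi>0$ and some optimal pair $(x^*,s^*)$,
$$x_0=s_0=\rho_0e,\qquad\rho_0>\max(\|u_0\|_2,\|v_0\|_2),\qquad\Psi\rho_0\ge\max(\|x^*\|_2,\|s^*\|_2).\tag{3.8}$$

**Proposition 3.4** *Under (3.8), every iteration has $t\le3M$, where $M:=(5+4\Psi)r/(1-\gamma)$.*

**Proof:** Put $\bar x=\phi_p(x_0-u_0)$, $\bar s=\phi_d(s_0-v_0)$ and $\phi=\max(\phi_p,\phi_d)$. By (3.8),
$$0\preceq\bar x,\bar s\preceq2\phi\rho_0e,\qquad0\preceq x^*,s^*\preceq\Psi\rho_0e .$$
By (3.3), $\phi\le1$ and $\phi\rho_0^2\le\mu$. Hence
$$\langle\bar x,\bar s\rangle\le4r\mu,\qquad\langle\bar x,s^*\rangle+\langle x^*,\bar s\rangle\le4\Psi r\mu .$$

By (3.2) and (3.3), the points $x-\bar x$, $x+\Delta x$ and $x^*$ lie in $\mathcal P$, and the points $s-\bar s$, $s+\Delta s$ and $s^*$ lie in $\mathcal D$. The directions of these two affine spaces are orthogonal, so
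$$\langle x-\bar x-x^*,\,s-\bar s-s^*\rangle=0,\qquad\langle\Delta x+\bar x,\,\Delta s+\bar s\rangle=0 .$$
Expand the first relation and discard the nonnegative terms $\langle x,s^*\rangle$ and $\langle x^*,s\rangle$. Since $\langle x^*,s^*\rangle=0$, we get
$$\langle x,\bar s\rangle+\langle\bar x,s\rangle\le\langle x,s\rangle+\langle\bar x+x^*,\bar s+s^*\rangle\le(5+4\Psi)r\mu=M\tau .$$
The second relation and Lemma 3.2(c) now give
$$-\langle\Delta x,\Delta s\rangle=\langle\Delta x,\bar s\rangle+\langle\bar x,\Delta s\rangle+\langle\bar x,\bar s\rangle\le tM\tau+4r\mu .$$
Inserting this into Lemma 3.2(a) and dividing by $\tau$ yields
$$t^2\le\frac{10r}{(1-\gamma)^2}+2Mt\le M^2+2Mt .$$
Therefore $t\le(1+\sqrt2)M\le3M$. □

We can now state the main theorem.

**Theorem 3.5** *Suppose that $A$ is onto, that $(P)$ and $(D)$ are strictly feasible, and that the starting point satisfies (3.8). For any choice of scalings $p\in\mathcal C(x_k,s_k)$ and of step lengths allowed by Step 4, IIPM stops within*
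$$\left\lceil\frac{45\,(5+4\Psi)^2}{(1-\beta)(1-\gamma)^2\min(\gamma\sigma,\beta-\sigma)}\;r^2\ln\frac1{\epsilon^*}\right\rceil$$
*iterations. The complementarity and both residual norms are then at most $\epsilon^*$ times their initial values. In particular, for fixed $\beta,\gamma,\sigma,\Psi$, the NT, xs and sx methods all take $\mathcal O(r^2\ln(1/\epsilon^*))$ iterations.*

**Proof:** By Proposition 3.4 we may take $T=3M$ in Lemma 3.3 at every iteration. Now apply Lemma 3.1. □

In [6], $\kappa$ is an upper bound on the condition numbers of the operators $L(\tilde s)^{-1}L(\tilde x)$. Since $\kappa\ge1$, Theorem 3.5 implies the bound $\mathcal O(\sqrt\kappa\,r^2\ln(1/\epsilon^*))$ of [6, Theorem 3.11]. It also implies the three special cases stated there.

The factor $\sqrt\kappa$ disappears from the feasible long-step bound of [4, 8] as well.

**Corollary 3.6** *Replace (3.8) by the assumption that the starting point is strictly feasible and lies in $\mathcal N_{-\infty}(\gamma)$. Then, for fixed $\beta,\gamma,\sigma$ and any commutative scalings, IIPM stops in $\mathcal O(r\ln(1/\epsilon^*))$ iterations.*

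**Proof:** All iterates are feasible, so $\langle\Delta x,\Delta s\rangle=0$. By Lemma 3.2(a), we may take $T^2=2r/(1-\gamma)^2$ in Lemma 3.3. Now apply Lemma 3.1. □

**Remark 3.7** If negative residual factors were allowed in Step 4, there would be no iteration bound even for $r=1$. Take $\mathcal J=\mathbb R$, $A=1$, $b=\sigma/2$, $c=0$ and $x_0=s_0=1$. Then $\Delta x=b-x$ and $\Delta s=(\sigma-b/x)s$.

For any small $\delta>0$, step lengths greater than one lead to $(x_1,s_1)=(\delta,\beta/\delta)$, with both factors negative. While $x_k\le2\delta$, the condition $s(\alpha)\ge0$ forces $\bar\alpha_k=\mathcal O(\delta)$. For $k\ge1$ choose $\alpha_p=2^{-k}\delta$, which keeps $x_k\le2\delta$, and choose $\alpha_d\in(0,1)$ so that $\mu_{k+1}=(1-(1-\beta)\bar\alpha_k)\mu_k$. Halving $\mu$ then takes $\Omega(1/\delta)$ iterations.

## 4 Conclusion

Splitting the dual iterate as $\tau x^{-1}+d$ reduces the neighborhood analysis to one completed square and a scalar inequality. Together with the classical orthogonality argument, this proves Rangarajan's theorem from the basic identities of a Jordan algebra. Under the same assumptions, it shows that every commutative scaling has the iteration bound established in [6] for the NT direction. The argument relies on operator commutativity, and we make no claim about scalings outside that class.
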